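# A Coverage Theory for Interpolating Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a least squares solution interpolates the data, its empirical costs are all zero and leverage-based corrections are infinite. We show that the training sample can still certify the distribution of the cost of a new observation. The certificate uses the leave-one-out costs and one observable index per data point, the noise amplification of its leave-one-out prediction. Take $N$ independent and identically distributed observations, enlarge the leave-one-out costs by a relative margin $\eta$, and set to infinity those whose amplification exceeds $\Gamma$. With confidence $1-\delta$, the $i$th smallest value then has coverage at least $i/N-32\eta^{-1}\sqrt{\Gamma/N}\,\ln(3/\delta)$, and a bound of the same size holds in the opposite direction. The result is valid for every distribution, every dimension and every fixed ridge parameter, zero included. No moment or stability assumption is made. It yields a confidence band that collapses exactly when the amplification is $o(N)$ in probability. For scalar responses with a bounded conditional density, this happens whenever the leave-one-out cost is $o(N)$ in probability, which includes benign and tempered overfitting. In a Gaussian model with amplification of order $N$, no statistic estimates the cost quantiles uniformly consistently.

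**Keywords:** coverage, minimum-norm interpolation, leave-one-out, benign overfitting, distribution-free inference, statistically equivalent blocks

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,N$, be observations in which $Y_i\in\mathbb R^n$ and $X_i$ is a bounded linear map from a separable Hilbert space $\mathcal H$ to $\mathbb R^n$. When $\mathcal H=\mathbb R^d$, $X_i$ is an $n\times d$ matrix. For a fixed $\rho\ge0$, the *least squares solution* $\hat\beta_N$ is the minimizer of smallest norm of

$$\sum_{i=1}^N\|Y_i-X_i\beta\|^2+\rho\|\beta\|^2. \tag{1}$$

This covers ordinary least squares and ridge regression. Our main interest is in the case where $\rho=0$ and $\mathcal H$ is so large that every observation is fitted exactly.

**Example 1 (kernel interpolation).** *A response $Y$ is measured at $N$ randomly drawn operating conditions $x_i$. Given a kernel with feature map $\phi$, set $X_i\beta=\langle\phi(x_i),\beta\rangle$ and $\rho=0$. If the kernel matrix is invertible, the fitted function passes through all the measurements, noise included. Its predictions may be nearly optimal, moderately worse, or useless. These behaviors are called benign, tempered and catastrophic overfitting (Bartlett et al., 2020; Mallinar et al., 2022). Which one occurs depends on the distribution of the data, and the training residuals are zero in all three.* ⋆

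Throughout, $D^N=\{(X_1,Y_1),\dots,(X_N,Y_N)\}$ is an independent and identically distributed sample from an unknown distribution $F$. The *cost* of a new pair $(X,Y)$, drawn independently from $F$, is

$$\mathbf q:=\|Y-X\hat\beta_N\|^2 .$$

We ask what $D^N$ itself can establish about the distribution of $\mathbf q$.

### 1.1. Goal of this paper: coverages without a validation sample

We use the terminology of Carè, Garatti and Campi (2017).

**Definition 1 (coverage).** *Let $H(t):=\mathbb P\{\mathbf q\le t\mid D^N\}$. The* coverage *of a statistic $\mathbf c$ of $D^N$ is $H(\mathbf c)$, and its* mean coverage *is $\mathbb E[H(\mathbf c)]$.* ⋆

The coverage describes the solution that the user has actually obtained. It is easy to control when a second sample is available, by the theory of tolerance limits (Wilks, 1941) and Hoeffding's inequality.

**Proposition 1 (validation sample).** *Let $\mathbf q'_{(1)}\le\dots\le\mathbf q'_{(N)}$ be the ordered costs of $N$ new observations. For every $F$ and $\epsilon>0$,*

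$$\mathbb P\{H(\mathbf q'_{(i)})\le i/N-\epsilon\}\le e^{-2N\epsilon^2}.$$ ⋆

Carè et al. (2017) dispense with the second sample. They add a leverage-dependent margin to the empirical costs and obtain thresholds with mean coverage at least $i/(N+1)$ for every $F$. They leave the study of the coverage itself open. Their thresholds are also finite only if $\sum_{j\ne i}X_j^TX_j$ is invertible, so they give no information when $d>n(N-1)$.

Our goal is a distribution-free statement about the coverage that remains informative under interpolation. The natural starting point is the set of *leave-one-out costs*

$$\ell_i:=\|Y_i-X_i\hat\beta^{[i]}\|^2,\qquad i=1,\dots,N,$$

where $\hat\beta^{[i]}$ is the solution of (1) with the $i$th term removed. These costs cannot be trusted on their own. Appendix A gives an example in which, with a probability that decays only polynomially in $N$, every $\ell_i$ is zero while $\mathbf q>0$ for almost the whole population. The sample must therefore also tell us when its leave-one-out costs are reliable.

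### 1.2. Main results of this paper

We show that one index per observation suffices. The prediction $X_i\hat\beta^{[i]}$ is a weighted sum of the other responses. We call one plus the sum of the squared weights the *amplification* $\kappa_i$. It is a function of the leverage in ordinary regression, and it stays finite under interpolation.

- Leave-one-out costs with amplification at most $\Gamma$ act as validation costs, up to a relative margin $\eta$ and a coverage error of order $\eta^{-1}\sqrt{\Gamma/N}$. The bound is two-sided, has an exponential tail and holds for every $F$ (Theorem 1).
- There is a confidence band for the whole function $H$, valid for every $F$, whose only input besides the data is the confidence level. It collapses if and only if $\kappa_1/N\to0$ in probability (Theorem 2). For noisy scalar responses, this condition holds unless the leave-one-out cost is itself of order $N$ or more (Corollary 1).
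- In a Gaussian model, no statistic estimates a quantile of $H$ with a relative error of smaller order than $\sqrt{\kappa_1/N}$, uniformly in the regression parameter (Theorem 3). The order $N$ is thus a real boundary.

The main difficulty is that $\kappa_i$ refers to fits on $N-1$ observations, evaluated at sample points. It says nothing directly about the fit on $N$ observations at a new point.

We overcome this by a deletion argument. Remove about $\eta\sqrt{N/\Gamma}$ observations at random among those with low cost and low amplification. An exact identity shows that they usually keep both properties with respect to the reduced sample. Very many subsets therefore pass a validation test, and a counting argument shows that this is unlikely unless a large part of the population passes it too. The same identity holds for the prediction weights. It implies that a new point with low amplification after the deletion almost always had low amplification before it. This carries the conclusion back to $\hat\beta_N$. The deletion occurs only in the proof.

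### 1.3. Other related literature

Guarantees for leave-one-out methods usually rest on algorithmic stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Steinberger and Leeb (2023), Amann et al. (2023) and Liang and Barber (2023) obtain training-conditional coverage under stability conditions. For an interpolating solution these are conditions on the unknown $F$, and Kim and Barber (2023) show that black-box tests of stability have little power when data are limited.

Without stability, the jackknife+ has a mean coverage guarantee (Barber et al., 2021). Neither it nor full conformal prediction has a training-conditional guarantee for general algorithms (Bian and Barber, 2023). Under assumptions on the data distribution, Patil et al. (2022) prove consistency of leave-one-out error distributions for ridge regression, Gibbs and Candès (2025) determine the coverage of full conformal prediction in high dimensions, and Avelin and Viitasaari (2022) give concentration inequalities for leave-one-out risk estimates. In Theorem 1 all such hypotheses are replaced by quantities computed from the sample.

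Several negative results concern generalization bounds for interpolation. Nagarajan and Kolter (2019) exhibit failures of uniform convergence. Bartlett and Long (2021) show that bounds depending only on the fitted model, the sample size and the confidence level must sometimes be very loose for the minimum-norm interpolant. Our band depends on the whole sample and is outside the scope of these results. We know of no earlier finite-sample guarantee for this estimator that holds for every distribution and is asymptotically exact in the generality of Corollary 1.

The proof borrows three ideas. The deletion identity is the block form of the leaving-one-out lemma of Craven and Wahba (1979). Lemma 3 is the theorem on sequentially determined statistically equivalent blocks (Tukey, 1947; Fraser, 1951). The count over subsets follows the proof of the Chernoff bound by Impagliazzo and Kabanets (2010), and is related to the averaging of hold-out estimates in Blum et al. (1999).

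### 1.4. Structure of the paper

Section 2 states and discusses the results. Section 3 works out two examples. The proofs are in the appendices.

### 1.5. Notation

- $[N]=\{1,\dots,N\}$, and $a_{(1)}\le\dots\le a_{(N)}$ are the values $a_1,\dots,a_N$ in increasing order.
- For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.
- $\chi^2_a/\chi^2_b$ is a ratio of independent chi-squared variables.
- In asymptotic statements $N\to\infty$, and $F$, $\mathcal H$, $n$ and $\rho$ may all depend on $N$.

## 2. Statistics with Distribution-Free Coverage

The solution of (1) is linear in the responses. Hence

$$X_i\hat\beta^{[i]}=\sum_{j\ne i}W_{ij}Y_j,$$

where the $n\times n$ matrices $W_{ij}$ depend only on $X_1,\dots,X_N$. The amplification of the $i$th observation is

$$\kappa_i:=1+\sum_{j\ne i}\|W_{ij}\|^2. \tag{2}$$

Fix a margin $\eta\in(0,1)$ and a cap $\Gamma\ge1$, and define the modified costs

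$$\bar{\mathbf q}_i:=\begin{cases}(1+\eta)\ell_i,&\kappa_i\le\Gamma\\+\infty,&\text{otherwise,}\end{cases}\qquad\quad\underline{\mathbf q}_i:=\begin{cases}(1-\eta)\ell_i,&\kappa_i\le\Gamma\\0,&\text{otherwise.}\end{cases} \tag{3}$$

**Theorem 1 (distribution-free coverage).** *For $\epsilon>0$, let*

$$\delta(\epsilon):=3\exp\left(-\frac{\eta\,\epsilon}{32}\sqrt{\frac N\Gamma}\right).$$

*For every distribution $F$, every $\rho\ge0$ and every $i\in[N]$,*

$$\mathbb P\left\{\mathbb P\{\mathbf q\le\bar{\mathbf q}_{(i)}\mid D^N\}\le\frac iN-\epsilon\right\}\le\delta(\epsilon), \tag{4}$$

$$\mathbb P\left\{\mathbb P\{\mathbf q<\underline{\mathbf q}_{(i)}\mid D^N\}\ge\frac{i-1}N+\epsilon\right\}\le\delta(\epsilon). \tag{5}$$ ⋆

The proof is in Appendix B. Integrating (4) over $\epsilon$ shows that the mean coverage of $\bar{\mathbf q}_{(i)}$ is at least $i/N-68\eta^{-1}\sqrt{\Gamma/N}$.

**a. [meaning and computation of the amplification]**

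Let $n=1$. If independent noises of unit variance are added to the responses, $\kappa_i$ is the variance they induce in the $i$th leave-one-out residual.

Let $\mathcal G$ be the Gram matrix, with entries $\langle X_i,X_j\rangle$. When $M:=(\mathcal G+\rho I)^{-1}$ exists, block inversion gives $W_{ij}=-M_{ij}/M_{ii}$, and so

$$\ell_i=\frac{\big(\sum_jM_{ij}Y_j\big)^2}{M_{ii}^2},\qquad\kappa_i=\frac{\sum_jM_{ij}^2}{M_{ii}^2}.$$

One matrix inversion yields the solution and all the statistics in (3).

In ordinary regression with $A_i:=\sum_{j\ne i}X_j^TX_j$ invertible, $W_{ij}=X_iA_i^{-1}X_j^T$. Then $\kappa_i=1+X_iA_i^{-1}X_i^T=1/(1-h_i)$, where $h_i$ is the leverage. The finiteness condition of Carè et al. (2017) reads $\kappa_i<7/6$, whereas Theorem 1 is informative for amplifications up to a small multiple of $N$. Under interpolation with invertible $\mathcal G$ every leverage equals one, while (2) may be small.

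**b. [a band for the whole distribution of the cost]**

The margin and the cap can be chosen from the data. Fix $\delta\in(0,1)$ and let

$$\Gamma_j:=\frac{N}{\big(32j^2\ln(6j^3/\delta)\big)^2},\qquad j=2,3,\dots$$

Let $\hat\jmath$ be the largest $j\ge2$ for which at most $N/j$ of the $\kappa_i$ exceed $\Gamma_j$, and let $\hat\jmath=1$ if there is no such $j$. It is finite because $\kappa_i\ge1$. Put

$$\hat\eta:=1/\hat\jmath,\qquad\hat H(t):=\frac1N\#\{i:\ell_i\le t\}.$$

**Theorem 2 (confidence band and convergence).**

*(i) For every $F$, with probability at least $1-\delta$,*

$$H\big((1-\hat\eta)t\big)-3\hat\eta\;\le\;\hat H(t)\;\le\;H\big((1+\hat\eta)t\big)+3\hat\eta\qquad\text{for all }t\ge0. \tag{6}$$

*On the same event, for all $B>0$,*

$$\left|\mathbb E[\min(\mathbf q,B)\mid D^N]-\frac1N\sum_{i=1}^N\min(\ell_i,B)\right|\le4B\hat\eta. \tag{7}$$

*(ii) For fixed $\delta$, $\hat\eta\to0$ in probability if and only if $\kappa_1/N\to0$ in probability.* ⋆

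The proof is in Appendix C. The user need not know whether the condition in (ii) holds. The band is always valid, and its width $\hat\eta$ is observed. The margin is relative, so the scale and the tails of the responses play no role.

**c. [certifying benign and tempered overfitting]**

When the responses are noisy, a large amplification produces a large cost. The condition in Theorem 2(ii) is therefore automatic for any solution of practical use.

**Corollary 1 (noisy responses).** *Let $n=1$ and fix $\delta$. Then $\hat\eta\to0$ in probability under either of the following conditions, in which $\sigma>0$ and $b<\infty$ do not depend on $N$.*

*(i) $\operatorname{Var}(Y\mid X)\ge\sigma^2$ almost surely, and $\mathbb E[\ell_1\mid X_1,\dots,X_N]/N\to0$ in probability.*

*(ii) Given $X$, the response has a density bounded by $b$, and $\ell_1/N\to0$ in probability.*

*If (ii) holds and $\ell_1$ is bounded in probability, then also $\sup_t|\hat H(t)-H(t)|\to0$ in probability.* ⋆

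The proof is in Appendix C. Note that $\ell_1$ is distributed as the cost of a solution trained on $N-1$ observations. Under benign or tempered overfitting this cost is bounded in probability. If the noise has a bounded density, the sample then certifies its own prediction error with vanishing slack. No assumption is needed on the regressors, the kernel spectrum or the regression function.

**d. [what can and cannot be improved]**

For fixed $\eta$ and $\Gamma$, the order $N^{-1/2}$ of the coverage error in (4) is that of Proposition 1, and it cannot be reduced. Take $X=0$, and let $Y$ equal $0$ with probability $1/2-N^{-1/2}$ and $1$ otherwise. With probability bounded away from zero, $\bar{\mathbf q}_{(\lceil N/2\rceil)}=0$, and its coverage is then $1/2-N^{-1/2}$.

The next theorem shows that the ratio of the amplification to $N$ limits every method.

**Theorem 3 (lower bound).** *Let $n=1$, $\rho=0$, $N\ge4$ and $N/2\le d\le N$. Let $X$ be standard Gaussian in $\mathbb R^d$, and let $Y=X\beta^\circ+w$ with $w$ standard Gaussian and independent of $X$. Fix $p\in(0,1)$, and let $Q_p$ be the $p$-quantile of $H$. There is an absolute constant $c_0>0$ such that every statistic $\mathbf c$ satisfies*

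$$\sup_{\beta^\circ}\;\mathbb P\left\{\left|\frac{\mathbf c}{Q_p}-1\right|>\frac{c_0}{\sqrt{N-d+1}}\right\}\ge\frac12 .$$ ⋆

The proof is in Appendix D. In this model $\kappa_1$ is of order $N/(N-d+1)$, see Section 3.2. The unavoidable relative error is thus of order $\sqrt{\kappa_1/N}$. When $N-d$ is bounded, and in particular at the interpolation threshold $d=N$, no statistic is uniformly consistent.

We do not claim that the joint dependence on $\eta$ and $\epsilon$ in Theorem 1 is optimal. With bounded amplifications, $\hat\eta$ is of order $N^{-1/4}\sqrt{\ln N}$, while the lower bound is of order $N^{-1/2}$. We also leave open whether the tail in (4) can be made Gaussian in $\epsilon$. The constants are not optimized, and for small samples with low leverage the mean coverage bound of Carè et al. (2017) is the sharper tool.

**e. [selecting the order, the kernel or the ridge parameter]**

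Suppose that $m$ least squares problems, specified in advance, are fitted to the same sample. With $\delta/m$ in place of $\delta$, the $m$ bands (6) hold simultaneously, so the band of the selected problem is valid however the selection is made. If the amplifications are uniformly bounded, all the bands collapse as long as $\ln m=o(\sqrt N)$. Interpolating and non-interpolating candidates can be compared in this way.

## 3. Examples

In the first example the amplification is bounded for every sample. In the second it varies over its whole relevant range.

### 3.1. Piecewise linear interpolation

Let $\mathcal H=L^2[0,1]$, $\rho=0$, and $X\beta=\int_0^x\beta(s)\,ds$ for a random $x\in(0,1]$. The fitted function joins the origin and the data points by segments, averages the responses at repeated values of $x$, and is constant after the last point. When the $x_i$ are distinct, $\|\hat\beta_N\|$ is at least the total variation of the responses ordered by $x_i$. With noise this is of order at least $N$, so bounds that scale with $\|\hat\beta_N\|/\sqrt N$ diverge.

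The prediction weights, however, are nonnegative and sum to at most one. Hence $\kappa_i\le2$ for every sample. With $\Gamma=2$ no cost is discarded in (3), and Theorem 1 gives a coverage error of order $1/(\eta\sqrt N)$ for every $F$.

### 3.2. Crossing the interpolation threshold

Let $n=1$, $\rho=0$, and let $X$ be standard Gaussian in $\mathbb R^d$. The dependence of $Y$ on $X$ is arbitrary. We use the following classical fact. If $A$ is an $r\times r$ Wishart matrix with identity scale and $s\ge r$ degrees of freedom, and $g$ is an independent standard Gaussian vector, then

$$g^TA^{-1}g\sim\chi^2_r/\chi^2_{s-r+1}. \tag{8}$$

For $d<N$, $\kappa_1-1$ has this form with $(r,s)=(d,N-1)$. For $d\ge N$, the weight vector given $X_2,\dots,X_N$ is centered Gaussian, with covariance equal to their inverse Gram matrix. In that case (8) applies with $(r,s)=(N-1,d)$. Thus

$$\kappa_1-1\sim\begin{cases}\chi^2_d/\chi^2_{N-d},&d<N\\ \chi^2_{N-1}/\chi^2_{d-N+2},&d\ge N.\end{cases}$$

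The band (6) therefore collapses if and only if $|d-N|\to\infty$, however slowly.

## A. A simple example in which the leave-one-out costs mislead

Let $d=N\ge3$ and $\rho=0$. Let $t$ be uniform on the $m=2N^3+1$ integers in $[-N^3,N^3]$, and set

$$X=(1,t,\dots,t^{N-2},t^N),\qquad Y=t^N .$$

Then $Y=X\beta^\circ$, where $\beta^\circ$ is the last coordinate vector. Consider the event that $t_1,\dots,t_N$ are distinct and sum to zero. A condition on a sum is also the device behind the counterexamples of Bian and Barber (2023).

On this event, $P(t)=\prod_i(t-t_i)$ has no term of degree $N-1$. So $P(t)=Xv$ for a vector $v$ whose last entry is $1$. Any $N-1$ of the $X_i$ are linearly independent, by the Vandermonde determinant, and so they span $v^\perp$. Hence $\hat\beta_N$ and all the $\hat\beta^{[i]}$ equal $\beta^\circ-v/\|v\|^2$, and the residual at $t$ is $P(t)/\|v\|^2$. Every $\ell_i$ is zero, but the coverage of the threshold zero is only $N/m$.

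The sum of the $t_i$ is symmetric and unimodal and takes at most $Nm$ values, so it vanishes with probability at least $1/(Nm)$. It vanishes while a given pair coincides with probability at most $1/m^2$. The event thus has probability at least $1/(Nm)-N^2/(2m^2)\ge1/(6N^4)$. Without the cap in (3), no margin gives a bound that decays like (4).

## B. Proof of Theorem 1

We prove a stronger statement, which also controls the amplification at a new point.

Write $z=(X,Y)$ and $Z_i=(X_i,Y_i)$. For $S\subseteq[N]$, let $\hat\beta_S$ be the solution computed from the observations in $S$ with the same $\rho$, and let $\hat\beta_\emptyset=0$. By linearity, $X\hat\beta_S=\sum_{j\in S}U_{S,j}(z)Y_j$, with matrices $U_{S,j}(z)$ that do not depend on any response. Define

$$r_S(z):=Y-X\hat\beta_S,\qquad\omega_S(z):=\Big(1+\sum_{j\in S}\|U_{S,j}(z)\|^2\Big)^{1/2}.$$

The subscript $S$ is omitted when $S=[N]$. For $S=[N]\setminus\{i\}$ we have $\|r_S(Z_i)\|^2=\ell_i$, $\omega_S(Z_i)^2=\kappa_i$ and $U_{S,j}(Z_i)=W_{ij}$.

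For a nonempty $G\subseteq[N]$, let

$$C^+(G):=\Big\{z:\ \|r(z)\|^2\le(1+\eta)\max_{j\in G}\ell_j,\ \ \omega(z)^2\le(1+\eta)\Gamma\Big\},$$

$$C^-(G):=\Big\{z:\ \|r(z)\|^2\ge(1-\eta)\min_{j\in G}\ell_j,\ \ \omega(z)^2\le(1+\eta)\Gamma\Big\}.$$

**Theorem 4.** *Fix a sign $\pm$ and $g\in[N]$. Let $\mathcal B$ be the event that there is a set $G$ of $g$ indices, all with $\kappa_j\le\Gamma$, such that $F(C^\pm(G))\le g/N-\epsilon$. Then $\mathbb P\{\mathcal B\}\le\delta(\epsilon)$.* ⋆

Theorem 1 follows. On the event in (4), $\bar{\mathbf q}_{(i)}$ is finite. The indices of the $i$ smallest $\bar{\mathbf q}_j$ then form a set $G$ as in Theorem 4, with sign $+$ and $g=i$. On the event in (5), $\underline{\mathbf q}_{(i)}$ is positive. The indices of the $N-i+1$ largest $\underline{\mathbf q}_j$ then form such a set, with sign $-$ and $g=N-i+1$.

The proof of Theorem 4 uses four lemmas. The first two are deterministic.

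**Lemma 1 (deletion).** *For $\emptyset\ne T\subseteq S$ and any $z$, let $u:=\sum_{j\in T}\|U_{S,j}(z)\|$. Then*

$$\big|\,\|r_{S\setminus T}(z)\|-\|r_S(z)\|\,\big|\le u\max_{j\in T}\|r_{S\setminus T}(Z_j)\|, \tag{9}$$

$$\big|\,\omega_{S\setminus T}(z)-\omega_S(z)\,\big|\le u\max_{j\in T}\omega_{S\setminus T}(Z_j). \tag{10}$$ ⋆

*Proof.* Replace $Y_j$ by $X_j\hat\beta_{S\setminus T}$ for every $j\in T$. The minimizers of the modified problem on $S$ are those minimizers of the problem on $S\setminus T$ that fit the new responses exactly. They include $\hat\beta_{S\setminus T}$, which is therefore the one of smallest norm. By linearity in the responses,

$$r_{S\setminus T}(z)=r_S(z)+\sum_{j\in T}U_{S,j}(z)\,r_{S\setminus T}(Z_j). \tag{11}$$

This gives (9).

Identity (11) holds for all values of $Y$ and $(Y_j)_{j\in S}$, so it is an identity between linear maps of these variables. Give the map $C_0Y+\sum_{j\in S}C_jY_j$ the norm $(\|C_0\|^2+\sum_{j}\|C_j\|^2)^{1/2}$. Each residual in (11) has norm equal to the corresponding $\omega$. Left multiplication by a matrix $U$ multiplies the norm by at most $\|U\|$. The triangle inequality gives (10). □

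Let $\theta:=\eta/8$. Since $0<\eta<1$,

$$(1-2\theta)^{-2}\le1+\eta,\qquad(1-3\theta)^2\ge1-\eta. \tag{12}$$

We use three definitions.

- A set $T\subseteq[N]$ is *admissible* if every $i\in T$ satisfies $\kappa_i\le\Gamma$ and $\sum_{j\in T\setminus\{i\}}\|W_{ij}\|\le\theta$.
- A point $z$ is *insensitive* to $T$ if $\sum_{j\in T}\|U_j(z)\|\le\theta\,\omega(z)/\sqrt\Gamma$.
- A point $z$ is *regular* for $S$ if $\omega_S(z)\le\sqrt\Gamma/(1-\theta)$.

The first two properties pass from $T$ to its subsets. Regularity for $S$ depends on the sample only through the observations in $S$.

**Lemma 2 (return to the full sample).** *Let $T$ be nonempty and admissible, let $S=[N]\setminus T$, and put*

$$A:=\max_{j\in T}\|r_S(Z_j)\|,\qquad E:=\max_{j\in T}\sqrt{\ell_j}.$$

*(i) Every $Z_j$ with $j\in T$ is regular for $S$.*

*(ii) If $z$ is regular for $S$ and insensitive to $T$, then $\omega(z)^2\le(1+\eta)\Gamma$, and*

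$$\|r_S(z)\|\le A\ \Longrightarrow\ \|r(z)\|^2\le(1+\eta)E^2,$$

$$\|r_S(z)\|\ge A\ \Longrightarrow\ \|r(z)\|^2\ge(1-\eta)E^2.$$ ⋆

*Proof.* Let $\Omega:=\max_{j\in T}\omega_S(Z_j)$. For $i\in T$, apply Lemma 1 at $z=Z_i$, deleting $T\setminus\{i\}$ from $[N]\setminus\{i\}$. This gives

$$\big|\,\|r_S(Z_i)\|-\sqrt{\ell_i}\,\big|\le\theta A,\qquad\omega_S(Z_i)\le\sqrt\Gamma+\theta\Omega .$$

Both bounds are trivial if $T=\{i\}$. Maximizing over $i\in T$ yields

$$\frac E{1+\theta}\le A\le\frac E{1-\theta},\qquad\Omega\le\frac{\sqrt\Gamma}{1-\theta}. \tag{13}$$

This proves (i).

For (ii), apply (10) at $z$, deleting $T$ from $[N]$. By regularity, insensitivity and (13),

$$\omega(z)\le\frac{\sqrt\Gamma}{1-\theta}+\frac{\theta}{1-\theta}\,\omega(z).$$

Hence $\omega(z)\le\sqrt\Gamma/(1-2\theta)$. Insensitivity now gives $\sum_{j\in T}\|U_j(z)\|\le\theta/(1-2\theta)$, and by (9),

$$\big|\,\|r_S(z)\|-\|r(z)\|\,\big|\le\frac{\theta A}{1-2\theta}.$$

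If $\|r_S(z)\|\le A$, then

$$\|r(z)\|\le\frac{1-\theta}{1-2\theta}A\le\frac{E}{1-2\theta}.$$

If $\|r_S(z)\|\ge A$, then

$$\|r(z)\|\ge\frac{1-3\theta}{(1-2\theta)(1+\theta)}E\ge(1-3\theta)E .$$

The claims follow from (12). □

We next attach a validation test to every subset of the sample. With the sign fixed in Theorem 4, define the score

$$h_S(z):=\begin{cases}\pm\|r_S(z)\|,&z\text{ regular for }S\\+\infty,&\text{otherwise.}\end{cases}$$

To break ties, give each observation an independent uniform mark $v_j\in[0,1]$. Let $\tilde F$ be the law of $(Z_j,v_j)$, and order the pairs (score, mark) lexicographically.

Given $T\subseteq[N]$, start from $T'=T$ and repeat the following steps until $T'$ is empty.

1. Set $S=[N]\setminus T'$, and select the $j\in T'$ with the smallest pair $(h_S(Z_j),v_j)$.
2. Form a *block* from all $(z,v)$ that lie in no earlier block and satisfy $(h_S(z),v)\le(h_S(Z_j),v_j)$.
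3. Remove $j$ from $T'$.

Let $V(T)$ be the total $\tilde F$-measure of the blocks, with $V(\emptyset)=0$. For the sign $-$, the largest residuals are restored first. This order is what makes a tail assumption unnecessary.

**Lemma 3 (equivalent blocks).** *For every fixed $T$ and every $p>0$, $\mathbb P\{V(T)\le p\}\le p^{|T|}$.* ⋆

*Proof.* The case $T=\emptyset$ is trivial. Let $k=|T|\ge1$, and condition on the marked observations outside $T$. Suppose that, given the first $l$ selected indices and their marked observations, the other $k-l$ are independent, with law $\tilde F$ conditioned to lie outside the first $l$ blocks. This holds for $l=0$.

The next score function is determined by the conditioning, and the pair (score, mark) has no atoms. The next block therefore takes a fraction of the remaining mass that is distributed as the minimum of $k-l$ independent uniform variables. Given the selected observation, the others are independent and conditioned to have larger pairs, that is, to lie outside the new block as well. This continues the induction.

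The successive fractions thus have the same joint law as those cut from $[0,1]$ by the order statistics of $k$ uniform variables. Hence $V(T)$ is distributed as the largest of these variables. □

Set

$$\lambda:=\frac{\theta}{4\sqrt{\Gamma N}},\qquad\text{so that}\qquad N\lambda=\frac\eta{32}\sqrt{\frac N\Gamma},\qquad N\lambda^2=\frac{\theta^2}{16\Gamma}\le\frac1{1024}. \tag{14}$$

Call $T$ *good* if it is admissible and the points $z$ that are not insensitive to $T$ have $F$-measure at most $1/(3N\lambda)$.

**Lemma 4 (many subsets are good).** *Fix the sample, and let $G$ be a set of $g$ indices, all with $\kappa_j\le\Gamma$. Then*

$$\sum_{T\subseteq G,\ T\text{ good}}\lambda^{|T|}\ge\frac59(1+\lambda)^g.$$ ⋆

*Proof.* Form $T$ by including each element of $G$ independently with probability $\lambda/(1+\lambda)\le\lambda$. A given $T\subseteq G$ has probability $\lambda^{|T|}/(1+\lambda)^g$. We must show that $T$ is good with probability at least $5/9$.

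Let $w_j\ge0$ satisfy $\sum_{j\in G}w_j^2\le w^2$, with $w>0$. The sum $\sum_{j\in T}w_j$ has mean at most $\lambda\sqrt Nw=\theta w/(4\sqrt\Gamma)$ and variance at most $\lambda w^2$. By Chebyshev's inequality,

$$\mathbb P\Big\{\sum_{j\in T}w_j>\frac{\theta w}{\sqrt\Gamma}\Big\}\le\frac{16\Gamma\lambda}{9\theta^2}=\frac1{9N\lambda}. \tag{15}$$

For $i\in G$, use (15) with $w_j=\|W_{ij}\|$ for $j\ne i$, $w_i=0$ and $w=\sqrt\Gamma$. The event in (15) is then independent of $\{i\in T\}$. So $i$ belongs to $T$ and violates admissibility with probability at most $1/(9N)$. Hence $T$ fails to be admissible with probability at most $1/9$.

For any $z$, use (15) with $w_j=\|U_j(z)\|$ and $w=\omega(z)$. By Fubini's theorem, the expected measure of the points that are not insensitive to $T$ is at most $1/(9N\lambda)$. By Markov's inequality, this measure exceeds $1/(3N\lambda)$ with probability at most $1/3$. □

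*Proof of Theorem 4.* We may assume $\epsilon\le g/N$, since otherwise $\mathcal B$ is empty. Let

$$p:=\frac gN-\epsilon+\frac1{3N\lambda},\qquad\Phi:=\sum_{T\subseteq[N]}\lambda^{|T|}\,\mathbb 1\{V(T)\le p\}.$$

By Lemma 3,

$$\mathbb E[\Phi]\le(1+\lambda p)^N. \tag{16}$$

Suppose that $\mathcal B$ occurs, let $G$ be a set that witnesses it, and let $T\subseteq G$ be good. We claim that $V(T)\le p$.

Consider a point $(z,v)$ in the block formed when the remaining set is $T'$, and let $S=[N]\setminus T'$. The set $T'$ is admissible, so by Lemma 2(i) all its observations have finite scores. Hence $z$ has a finite score and is regular for $S$. Let $A$ be as in Lemma 2, applied to $T'$. By steps 1 and 2, $\|r_S(z)\|\le A$ for the sign $+$, and $\|r_S(z)\|\ge A$ for the sign $-$.

If $z$ is insensitive to $T$, it is insensitive to $T'$. Since

$$\min_{j\in G}\ell_j\le\max_{j\in T'}\ell_j\le\max_{j\in G}\ell_j,$$

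Lemma 2(ii) then gives $z\in C^\pm(G)$. Thus every $z$ in every block either lies in $C^\pm(G)$ or is not insensitive to $T$. It follows that

$$V(T)\le F(C^\pm(G))+\frac1{3N\lambda}\le p,$$

as claimed.

By Lemma 4, $\Phi\ge\frac59(1+\lambda)^g$ on $\mathcal B$. Markov's inequality, (16) and $\ln(1+\lambda)\ge\lambda-\lambda^2/2$ give

$$\mathbb P\{\mathcal B\}\le\frac95\,\frac{(1+\lambda p)^N}{(1+\lambda)^g}\le\frac95\exp\Big(-N\lambda\epsilon+\frac13+\frac{N\lambda^2}2\Big)\le3e^{-N\lambda\epsilon}.$$

By (14), the last expression is $\delta(\epsilon)$. □

## C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* Fix $j\ge2$ with $\Gamma_j\ge1$, and take $\eta=\epsilon=1/j$ and $\Gamma=\Gamma_j$. Then $\delta(\epsilon)=\delta/(2j^3)$. Apply Theorem 4 with both signs and with $g=\lceil lN/j\rceil$ for $l=1,\dots,j$. Outside an event of probability at most $\delta/j^2$, none of these $2j$ events $\mathcal B$ occurs.

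Assume this is so, and that at most $N/j$ amplifications exceed $\Gamma_j$. Fix $t\ge0$, and let $s$ be the fraction of indices with $\ell_i\le t$ and $\kappa_i\le\Gamma_j$. Then $s\ge\hat H(t)-\eta$. If $l:=\lfloor js\rfloor\ge1$, choose a set $G$ of $\lceil lN/j\rceil$ such indices. We obtain

$$H\big((1+\eta)t\big)\ge F(C^+(G))>\frac lj-\eta\ge s-2\eta\ge\hat H(t)-3\eta .$$

If $l=0$, then $\hat H(t)-3\eta<0$ and the bound is trivial.

The same argument, applied to the indices with $\ell_i>t$ and $\kappa_i\le\Gamma_j$ and to $C^-(G)$, gives

$$1-H\big((1-\eta)t\big)\ge1-\hat H(t)-3\eta .$$

We have $\sum_{j\ge2}\delta/j^2<\delta$, and $\hat\jmath\ge2$ implies $\Gamma_{\hat\jmath}\ge1$. So (6) holds with probability at least $1-\delta$, the case $\hat\jmath=1$ being trivial.

Relation (7) is also trivial when $\hat\jmath=1$. Otherwise, insert (6) in $\mathbb E[\min(\mathbf q,B)\mid D^N]=\int_0^B(1-H(t))\,dt$. This places the expectation between

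$$\frac1N\sum_i\min\big((1-\hat\eta)\ell_i,B\big)-3B\hat\eta\qquad\text{and}\qquad\frac1N\sum_i\min\big((1+\hat\eta)\ell_i,B\big)+3B\hat\eta .$$

Each summand differs from $\min(\ell_i,B)$ by at most $B\hat\eta$, which gives (7). □

*Proof of Theorem 2(ii).* The ratio $a_j:=\Gamma_j/N$ does not depend on $N$ and decreases to zero in $j$. Let $\pi(a)$ be the fraction of indices with $\kappa_i>aN$. By symmetry, $\mathbb E[\pi(a)]=\mathbb P\{\kappa_1>aN\}$.

If $\kappa_1/N\to0$ in probability, then $\pi(a_j)\to0$ in probability for every $j$. Hence $\mathbb P\{\hat\jmath\ge j\}\to1$.

Conversely, suppose that $\hat\jmath\to\infty$ in probability, and fix $a>0$. With probability tending to one, $\pi(a)\le\pi(a_{\hat\jmath})\le1/\hat\jmath$. Since $\pi(a)\le1$, it follows that $\mathbb E[\pi(a)]\to0$. □

*Proof of Corollary 1.* Given $X_1,\dots,X_N$, the responses are independent. The residual $Y_1-X_1\hat\beta^{[1]}$ is a linear combination of them whose squared coefficients sum to $\kappa_1$.

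Under (i), this gives $\sigma^2\kappa_1\le\mathbb E[\ell_1\mid X_1,\dots,X_N]$, and Theorem 2(ii) applies.

Under (ii), we use Theorem 1.2 of Rudelson and Vershynin (2015): if independent real variables have densities bounded by $b$, then any linear combination whose squared coefficients sum to one has a density bounded by $\sqrt2\,b$. Hence $\mathbb P\{\ell_1\le t\mid X_1,\dots,X_N\}\le2b\sqrt{2t/\kappa_1}$. For $a,s>0$ it follows that

$$\mathbb P\{\kappa_1>aN\}\le\mathbb P\{\ell_1>sN\}+2b\sqrt{2s/a}.$$

Letting $N\to\infty$ and then $s\to0$ shows that $\kappa_1/N\to0$ in probability.

For the last claim, the density bound gives $H((1+\hat\eta)t)-H((1-\hat\eta)t)\le4b\hat\eta\sqrt t$. On the event (6), for any $t_0>0$, we thus have $|\hat H(t)-H(t)|\le(3+4b\sqrt{t_0})\hat\eta$ for all $t\le t_0$. By monotonicity,

$$\sup_t|\hat H(t)-H(t)|\le(3+4b\sqrt{t_0})\hat\eta+1-\hat H(t_0).$$

The mean of $1-\hat H(t_0)$ is $\mathbb P\{\ell_1>t_0\}$. Let $N\to\infty$, then $t_0\to\infty$, and then $\delta\to0$. □

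## D. Proof of Theorem 3

Let $\mathbf X$ be the $N\times d$ design matrix, $A=\mathbf X^T\mathbf X$, $\nu=N-d+1$ and $\xi=\hat\beta_N-\beta^\circ$. Below, $c_1,c_2,C_1,C_2,C_3$ are positive absolute constants.

Given $D^N$, the new residual is centered Gaussian with variance $R:=1+\|\xi\|^2$. So $Q_p$ is a fixed multiple of $R$, and it is enough to prove the theorem with $R$ in place of $Q_p$. Put $h:=c_0/\sqrt\nu$, and call $|\mathbf c/R-1|\le h$ a success.

Given $\mathbf X$, the vector $\xi$ has law $\mathcal N(0,A^{-1})$ and is independent of the vector $e$ of training residuals. The law of $(\mathbf X,e,\xi)$ does not depend on $\beta^\circ$, and the sample is a function of $(\mathbf X,e,\beta^\circ+\xi)$.

Draw $\beta^\circ$ independently from $\mathcal N(0,s^2I)$. As $s\to\infty$, the total variation distance between the laws of $(\mathbf X,e,\xi,\beta^\circ+\xi)$ and $(\mathbf X,e,\xi,\beta^\circ)$ tends to zero. Under the second law, the statistic is independent of $\xi$ given $\mathbf X$. The upper limit of the average success probability is therefore at most

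$$\mathbb P\Big\{R>\frac{C_1N}\nu\Big\}+\mathbb E\left[\sup_{a\in\mathbb R}\mathbb P\Big\{\big|\|\xi\|^2-a\big|\le\frac{hC_1N}\nu\ \Big|\ \mathbf X\Big\}\right]. \tag{17}$$

By (8), $\|\xi\|^2\sim\chi^2_d/\chi^2_\nu$. The variables $\chi^2_\nu/\nu$, $\nu\ge1$, are uniformly bounded away from zero in probability. So $C_1$ can be chosen to make the first term of (17) at most $1/8$.

We next bound $\|A^{-1}\|_F$ from below. Regress the first column of $\mathbf X$ on the others. Let $\hat\vartheta$ be the coefficient vector and $\mathrm{RSS}\sim\chi^2_\nu$ the residual sum of squares. The first column of $A^{-1}$ has squared norm $(1+\|\hat\vartheta\|^2)/\mathrm{RSS}^2$. By (8), $\|\hat\vartheta\|^2\sim\chi^2_{d-1}/\chi^2_{\nu+1}$, so that

$$\mathbb E\big[(1+\|\hat\vartheta\|^2)^{-1}\big]=\frac{\nu+1}{N+1}.$$

Two applications of Markov's inequality show that the squared norm of this column is at least $c_1N/\nu^3$ with probability at least $15/16$. The same holds for every column. By Markov's inequality again, at least half of the $d\ge N/2$ columns satisfy the bound with probability at least $7/8$. On this event,

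$$\|A^{-1}\|_F\ge c_2N\nu^{-3/2}. \tag{18}$$

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $P$ of degree at most two in a Gaussian vector satisfies

$$\mathbb P\{|P|\le x\}\le C_2\Big(x\big/\sqrt{\mathbb E[P^2]}\Big)^{1/2}\qquad\text{for all }x>0 .$$

Given $\mathbf X$, the variance of $\|\xi\|^2-a$ is $2\|A^{-1}\|_F^2$. On the event (18), the supremum in (17) is thus at most $C_3(h\sqrt\nu)^{1/2}=C_3\sqrt{c_0}$.

Choose $c_0$ so that $C_3\sqrt{c_0}\le1/8$. Then (17) is at most $3/8$. For $s$ large the average success probability is below $1/2$, and so the success probability is below $1/2$ for some $\beta^\circ$. □
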